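# Quantum automated learning with an optimal cost per trained copy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In quantum automated learning, the trained model is an $n$-qubit state and cannot be cloned. Quantum training data cannot be cloned either, so the model cannot simply be prepared again for each user. Here, we determine how many examples are needed to supply $K$ users with one trained state each. For excess loss $\epsilon$ and $K\le 2^n$, the worst-case number is $\Theta\big(Kn/(\epsilon^2\log 2K)\big)$, with no dependence on the dimension of the data. For larger $K$ it saturates at $\Theta(2^n/\epsilon^2)$. Joint training therefore improves on the worst-case cost of separate training by exactly a logarithmic factor. The lower bound holds for predictors of any size and form. We also give an explicit version of the training protocol that needs no post-selection. If a fraction $p$ of the spectrum has low energy, it consumes a number of examples proportional to $\log(1/p)$.

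## Introduction

A classical model is trained once and then distributed freely. Quantum automated learning (QAL), introduced by Ye *et al.* [1], gives up this convenience. Its model is a quantum state, which post-selected updates drive towards the ground space of a data Hamiltonian. Ye *et al.* prove that $O(n/\epsilon^2)$ examples determine the loss of every $n$-qubit model, and they obtain further copies of the model by repeating the training circuit. Wang and Liu [2] replace post-selection by amplitude amplification, which also replays the training data.

Replaying classical data costs no new examples. But QAL is also designed for quantum data, where every use of the encoding circuit consumes copies of an unknown state. This raises a question that the generalization bound does not answer: *how many quantum examples does it take to make $K$ trained states?*

Earlier results cover neighbouring tasks. Threshold search selects a good measurement from a classical list [3], and extends to infinite classes through covering numbers [4]. Chen, O'Donnell, Pelecanos and Wright [5] obtained the optimal $O(\epsilon^{-2}\log m)$ copies for a list of length $m$, using a minimax argument and conditional mutual information. Applied to a net of $n$-qubit states, this gives $O(2^n\epsilon^{-2}\log(1/\epsilon))$. De-Merlinization decides whether a good quantum witness exists from $\tilde O(n)$ copies [6]. Iterated recovery maps produce $K$-fold extensions of a state, with an error that grows with $K$ [7].

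In this paper, we answer the question up to absolute constants in all three parameters. The case $K=1$ follows by adapting the argument of Ref. [5]. Our main contribution is the dependence on $K$. We give a method that lowers the cost per copy as the batch grows, and a task on which no method does better. We then show how the original QAL circuit can run on consumable data without restarts.

## Learning from consumable examples

Let $W$ be the $n$-qubit model register. An example is a finite-dimensional register $A$ holding a label and as many copies of the datum as one prediction consumes. Averaged over the data distribution, it is in an unknown state $\rho$.

The encoding circuit and the readout together define a known operator $0\preceq M\preceq I$ on $AW$, which represents a wrong prediction. For classical data, $M=\sum_x|x\rangle\langle x|\otimes H_x$ in the notation of Ref. [1]. The loss of a model $\sigma$ is

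$$
\operatorname{Tr}[M(\rho\otimes\sigma)]=\operatorname{Tr}(H_\rho\sigma),\qquad H_\rho=\operatorname{Tr}_A[M(\rho\otimes I)].
$$

The best possible loss is the ground energy $g(\rho)$ of $H_\rho$.

An *$(N,K)$ learner* is a channel from $A^N$ to $W^K$. Its loss is the average loss of its $K$ output marginals on input $\rho^{\otimes N}$. This is the expected fraction of errors when $K$ users each classify a fresh datum. Define $N^*(n,K,\epsilon)$ as the least $N$ such that every $M$ admits an $(N,K)$ learner with loss at most $g(\rho)+\epsilon$ for all $\rho$.

## A logarithmic economy of scale

Our main result is the following (Supplementary Secs. II and III).

**Theorem 1.** *Let $n,K\ge1$, $0<\epsilon\le1/8$ and $\kappa=\min(K,2^n)$. Then*

$$
N^*(n,K,\epsilon)=\Theta\!\left(\frac{\kappa\, n}{\epsilon^2\log_2 2\kappa}\right).
$$

*With $O(2^n/\epsilon^2)$ examples, the learner can output a classical description of the model.*

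A single trained state thus costs $\Theta(n/\epsilon^2)$ examples. In a batch of $2^{n/100}$, each state costs only $\Theta(1/\epsilon^2)$, although the batch uses far too few examples to learn a classical description.

The logarithm has an information-theoretic explanation. The mutual information between one trained register and $j$ fresh examples increases with $j$ but never exceeds $n$ bits. Among $\log K$ successive doublings of $j$, one must therefore add at most $n/\log K$ bits. At that scale, a large batch of trained registers is nearly independent of one more example, given the examples already held. A recovery map can then imitate the batch using fewer examples than its original preparation needed. The proof applies this saving repeatedly, with summable errors.

## No model is cheaper to distribute

One might hope to do better by giving users a different kind of model, or the raw examples themselves. The lower bound excludes this (Supplementary Sec. III).

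**Theorem 2.** *For $n,K,\epsilon,\kappa$ as above, there is a family of binary classification tasks, with a fixed $n$-qubit classifier $M$, that has the following property. Suppose $N$ examples are processed into registers of any size for $K$ non-communicating users, each of whom predicts by any joint measurement on their register and a fresh datum. If the average error is at most $g(\rho)+\epsilon$ on every task, then*

$$
N\ge\frac{\kappa\,n}{2^{12}\,\epsilon^2\log_2 2\kappa}.
$$

The hard model consists of about $n/\log 2\kappa$ slots. Each slot stores an unknown vector whose dimension is just large enough to obstruct $\kappa$-fold cloning. The proof is in the spirit of the amplifier and cloning bounds of Caves and Werner [8].

Classical parameters can be given to any number of users. Taking $K=2^n$ therefore gives tasks on which every classically parametrized model needs $\Omega(2^n/\epsilon^2)$ examples, whereas one trained state needs $O(n/\epsilon^2)$. Related advantages of coherent processing over measurement are known for other tasks [9].

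## Training without restarts

The learners of Theorem 1 come from a minimax argument. For one copy, we can instead use the QAL circuit itself.

On quantum data, the success of post-selection is described by an operator $Z$ on the examples. We cancel the post-selection by first applying resolvents of $Z$ to the examples (Methods). This disturbs the data, but we prove that the output still generalizes (Supplementary Sec. IV).

**Theorem 3.** *Take integers $J\ge1$ and $b\ge8J$, and put $\eta=J/b$ and $N=2b$. If at least a fraction $p$ of the eigenvalues of $H_\rho$ are at most $E$, then the normalized QAL protocol is an $(N,1)$ learner with loss at most*

$$
(1+8\eta)\left(E+\frac{\ln(1/p)}{\eta^2N}\right).
$$

For $p\le1/2$, choose $1/\eta=\lceil16(E+\epsilon)/\epsilon\rceil$ and $J=\lceil\ln(1/p)/(\eta\epsilon)\rceil$. The loss is then at most $E+\epsilon$, with

$$
N=O\big((E+\epsilon)^2\epsilon^{-3}\ln(1/p)\big).
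$$

No spectral gap is needed. No heavy tail is needed either, since one may always take $p=2^{-n}$ and $E=g(\rho)$. In the low-loss regime $E=O(\epsilon)$ of the heavy-tail theorem in Ref. [1], this gives $O(n/\epsilon)$ examples. By comparison, restarting after each failed post-selection can consume of order $1/p$ batches.

## Discussion and outlook

Theorem 1 settles the worst-case number of examples, but several questions remain. First, the optimal learner is not explicit. Repeating the protocol of Theorem 3 misses the factor $\log 2\kappa$ and can lose a further factor $1/\epsilon$. Second, we control only the marginals of the $K$ registers, whereas majority voting calls for control of their correlations. Third, our lower bound concerns separate users. A single user can reuse a register, and on a batch of classical queries one copy suffices at the price of doubling the error [10]. The cost of serving one user who holds many quantum queries is not determined here.

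## Methods

**The normalized protocol.** For $k\ge b$, draw a schedule $w=(w_1,\dots,w_j)$ by choosing a uniformly random $b$-element subset of $\{1,\dots,k\}$ and sampling $j$ times from it with replacement. Let $M_i$ be $M$ acting on $A_iW$, and set

$$
G_w=(I-\eta M_{w_j})\cdots(I-\eta M_{w_1}),\qquad Z_{j,k}=2^{-n}\,\mathbb E_w\operatorname{Tr}_W(G_w^\dagger G_w).
$$

These are the QAL updates and their success operator for a maximally mixed initial model. Note that $(1-\eta)^{2j}I\preceq Z_{j,k}\preceq I$. With $Z=Z_{j,k}$, define

$$
\mathcal T_{j,k}(\varrho)=\int_0^\infty\!dt\;\mathbb E_w\operatorname{Tr}_{A^k}\!\Big[G_w\Big((Z+t)^{-1}\varrho\,(Z+t)^{-1}\otimes\frac I{2^n}\Big)G_w^\dagger\Big].
$$

This is a channel because $\int_0^\infty Z(Z+t)^{-2}dt=I$. The same normalization appears in the decoder of Beigi and Tomamichel [11]. The protocol chooses $j\in\{0,\dots,J-1\}$ and $k\in\{b,\dots,2b-1\}$ uniformly, and applies $\mathcal T_{j,k}$ to $k$ examples.

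**Implementation.** Let $C$ be the success block of the QAL circuit, with the schedule and the initial model purified, so that $C^\dagger C=Z$. The channel is dilated by the isometry

$$
V=\sum_{r\ge0}e_r\otimes C(I-Z)^r,\qquad e_r(t)=(1+t)^{-r-1},\qquad \|e_r\|_{L^2(0,\infty)}\le1.
$$

Put $z=(1-\eta)^{2J}$. Keeping $R=\lceil z^{-1}\ln(1/(z\delta))\rceil$ terms causes error at most $\delta$. A linear combination of these terms has success block within $\delta/R$ of $V/R$, and uses the QAL circuit and its inverse $O(R)$ times. Robust oblivious amplitude amplification [12] turns $O(R)$ uses of such a block into $V$, with error $O(\delta)$.

For the parameters above, the total is $p^{-O(1/\epsilon)}\log^2(1/\delta)$ passes over the *same* examples. A light tail thus remains expensive in time, but costs only logarithmically in data.

---

# Supplementary Information

## I. Theoretical background

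Entropies are in nats, and $T$ denotes trace distance. We use the chain rule, strong subadditivity and data processing freely.

The Fawzi–Renner theorem [13] states that every finite-dimensional state $\omega_{XAB}$ admits a channel $\mathcal R:B\to XB$ whose output $\mathcal R(\omega_{AB})$ has squared fidelity at least $e^{-I(X:A|B)}$ with $\omega_{XAB}$. Hence

$$
T\big(\omega_{XAB},\mathcal R(\omega_{AB})\big)\le\sqrt{I(X:A|B)}.\tag{S1}
$$

**Lemma S1.** *Fix $M,N,K$. Suppose that for every finitely supported prior on $\rho$, some $(N,K)$ learner has average excess loss at most $\epsilon$. Then a single learner has excess loss at most $\epsilon$ for all $\rho$. The same holds for measurements with outcomes in a fixed finite set of models.*

*Proof.* The learners form a compact convex set, on which the loss is continuous and affine. The minimax theorem gives the claim for each finite set of states $\rho$. Compactness extends it to all states. ∎

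## II. Upper bound in Theorem 1

By Lemma S1 we may fix a finitely supported prior, provided our final bound on $N$ does not depend on it. All losses in this section are averaged over the prior.

Given states $\tau_\rho$ of a register $X$, information quantities refer to $\mathbb E_\rho\,\tau_\rho\otimes\rho^{\otimes j}$. The examples can be generated from a classical description of $\rho$, so the Holevo bound gives

$$
I(X:A^j)\le\ln\dim X.\tag{S2}
$$

### A. One copy

**Lemma S2.** *Let $\tau_\rho$ be states of $X=W^K$. For each $j\ge0$, there is a $(j,K)$ learner whose loss exceeds that of $\tau_\rho$ by at most $\sqrt{I(X:A_{j+1}|A^j)}$.*

*Proof.* Apply (S1) with $B=A^j$ and then discard $A^j$. The resulting channel $\mathcal E$ satisfies

$$
T\big(\mathbb E_\rho\,\rho\otimes\tau_\rho,\ \mathbb E_\rho\,\rho\otimes\mathcal E(\rho^{\otimes j})\big)\le\sqrt{I(X:A_{j+1}|A^j)}.
$$

The two losses are the expectations, in these two states, of $K^{-1}\sum_lM_{AW_l}$. This operator lies between $0$ and $I$. ∎

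Let $\tau_\rho$ be a ground state of $H_\rho$. By the chain rule and (S2), some $j<N$ has $I(W:A_{j+1}|A^j)\le n/N$. So there is an $(N,1)$ learner with excess loss at most

$$
\sqrt{n/N}.\tag{S3}
$$

This is the approach of Ref. [5, Appendix A], with a quantum register in place of a classical index.

### B. Reducing the cost per copy

Call $N/K$ the *cost* of an $(N,K)$ learner.

**Lemma S3.** *Let $\mathcal E$ be an $(N,K)$ learner of cost $4c$, and let $S\ge1$ be an integer. There is a learner of cost $c$, with at most $16^SK$ outputs, whose loss exceeds that of $\mathcal E$ by at most $\sqrt{2n/(cS)}$.*

*Proof.* Let $X=W^K$ be in the state $\mathcal E(\rho^{\otimes N})$, and put $\varphi(j)=I(X:A^j)$. Here $A^j$ denotes fresh examples, independent of $X$ given $\rho$.

The function $\varphi$ is nondecreasing, and $0\le\varphi\le Kn$ by (S2). Hence, for some $s\in\{0,\dots,S-1\}$, the number $k=16^sN$ satisfies

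$$
\varphi(16k)-\varphi(k)\le Kn/S.
$$

Put $t=8\cdot16^s$, so that $tN=8k$. Let $X_1,\dots,X_t$ be copies of $X$ that are independent given $\rho$. Write $B=A_1\cdots A_k$ and $B'=A_{k+1}\cdots A_{2k}$. For every $l\le t$,

$$
\begin{aligned}
I(X_l:B'|BX_{<l})&\le I(X_l:BB'X_{<l})-I(X_l:B)\\
&\le\varphi(2k+tN)-\varphi(k)\\
&\le Kn/S.
\end{aligned}
$$

The first line uses $I(X_l:BX_{<l})\ge I(X_l:B)$. The second is data processing, since $X_{<l}$ can be produced by applying $\mathcal E$ to $(l-1)N$ further examples. The third uses $2k+tN=10k\le16k$.

Summing over $l$ gives $I(X_1\cdots X_t:B'|B)\le tKn/S$. By the chain rule over $B'$, some $j\in\{k,\dots,2k-1\}$ satisfies

$$
I(X_1\cdots X_t:A_{j+1}|A^j)\le\frac{tKn}{kS}=\frac{8Kn}{NS}=\frac{2n}{cS}.
$$

Lemma S2 now gives a $(2k,tK)$ learner with the stated loss, where any unused examples are discarded. Its cost is $2k/(tK)=N/(4K)=c$, and $t\le16^S$. ∎

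### C. Iteration for $K\le2^n$

Let $h$ be the largest nonnegative integer with $2^{h+3}\le\log_2K$, or $h=0$ if there is none. Then

$$
\tfrac1{32}\log_22K\le2^h\le n.
$$

Set $c=\lceil36n/(2^h\epsilon^2)\rceil\le37n/(2^h\epsilon^2)$.

Start from the $(4^hc,1)$ learner given by (S3). For $i=h-1,\dots,0$, apply Lemma S3 with $S=2^{h-i}$ to reduce the cost from $4^{i+1}c$ to $4^ic$. The total excess loss is at most

$$
\sqrt{\frac n{4^hc}}+\sum_{i=0}^{h-1}\sqrt{\frac{2n}{2^{h+i}c}}\le6\sqrt{\frac n{2^hc}}\le\epsilon.
$$

The final learner has cost $c$. Its number of outputs is $K_0\le16^{2^{h+1}-2}\le K$.

Run it $\lceil K/K_0\rceil$ times on disjoint examples, and keep a uniformly random set of $K$ outputs. The loss is unchanged, and the number of examples is at most

$$
2Kc=O\!\left(\frac{Kn}{\epsilon^2\log_22K}\right).
$$

This bound does not depend on the prior, so Lemma S1 applies. ∎

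### D. A classical description

For $K>2^n$, it suffices to learn a classical description from $O(D/\epsilon^2)$ examples, where $D=2^n$. We remove the factor $\log(1/\epsilon)$ of a single net by chaining, as is done for classical mutual information in Ref. [14].

Let $h=\lceil\log_2(2/\epsilon)\rceil$. For $1\le i\le h$, fix a $2^{-i}$-net of the unit sphere of $\mathbb C^D$ of size at most $(3\cdot2^i)^{2D}\le e^{4iD}$. Choose a ground state $\psi_\rho$, and let the classical variable $X_i$ be a nearest point to it in the $i$th net. Let $X_0$ be a fixed unit vector.

The model $X_h$ has excess loss at most $\epsilon/2$. Define operators on $A$ by

$$
\Delta_i=\langle X_i|M|X_i\rangle-\langle X_{i-1}|M|X_{i-1}\rangle.
$$

They satisfy $\|\Delta_i\|\le\min(1,\|X_i-X_{i-1}\|)\le3\cdot2^{-i}$.

Put $\delta_{ij}=I(X_i:A_{j+1}|A^jX_{<i})$. For $j$ uniform in $\{0,\dots,N-1\}$, the chain rule gives $\mathbb E_j\delta_{ij}\le4iD/N$.

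Fix $j$. For each value of $X_{<i}$, apply (S1) to the conditional state, taking the register $X_i$ to be spanned by its values of positive conditional probability. Then measure $X_i$, which cannot increase the error because the target is classical on $X_i$. Controlled on $X_{<i}$, these maps form a channel $\mathcal R_i$ that appends $X_i$ and leaves $X_{<i}$ unchanged. By concavity of the square root, its error is at most $\sqrt{\delta_{ij}}$.

The learner draws $j$, applies $\mathcal R_1,\dots,\mathcal R_h$ to $A^j$, and reports $X_h$. Every sequence it generates has positive probability under the true law, so the bound on $\Delta_i$ still holds. By the triangle inequality, the generated state of $X_{\le i}A_{j+1}$ is within trace distance $\sum_{i'\le i}\sqrt{\delta_{i'j}}$ of the true one.

Summing the errors in the expectations of the $\Delta_i$, the additional loss is at most

$$
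\sum_{i\ge1}6\cdot2^{-i}\cdot i\sqrt{4iD/N}\le72\sqrt{D/N},
$$

where we used $\sum_ii^22^{-i}=6$. Taking $N=\lceil144^2D/\epsilon^2\rceil$ and applying Lemma S1 completes the upper bound. ∎

## III. Proof of Theorem 2

### A. The tasks

Set

$$
s=\min\big(n,\lfloor\log_2(K+1)\rfloor\big),\qquad d=2^s-1,\qquad m=\lfloor n/s\rfloor.
$$

Then $\kappa/2\le d\le K$ and $m\ge n/(2\log_22\kappa)$. Choose $q\le1/2$ with $\sqrt{q(1-q)}=4\epsilon$, so that $q\le32\epsilon^2$.

A task is specified by unit vectors $\phi_1,\dots,\phi_m$ in the span of $|1\rangle,\dots,|d\rangle$. An example has a uniform index $i\le m$, a uniform label $y=\pm1$, and one copy of the datum

$$
|i\rangle\otimes\big(\sqrt{1-q}\,|0\rangle+y\sqrt q\,|\phi_i\rangle\big).
$$

The prediction of user $l$ is a measurement $(I\pm O_l)/2$ on the datum and that user's register, with $\|O_l\|\le1$. Put $L_{lia}=\langle i,a|O_l|i,0\rangle$ for $1\le a\le d$. Averaging over $y$, the mean error of the users is $\frac12-4\epsilon\alpha$, where

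$$
\alpha=\frac1{mK}\sum_{i,l}\operatorname{Re}\sum_a\overline{\phi_{i,a}}\,\langle L_{lia}\rangle.
$$

The $n$-qubit classifier has $m$ slots of $s$ qubits. It uses the norm-one observable

$$
O=\sum_i|i\rangle\langle i|\otimes\sum_{a=1}^d\big(|a\rangle\langle0|\otimes|0\rangle\langle a|_{\text{slot }i}+\text{h.c.}\big).
$$

The model $\bigotimes_i(|0\rangle+|\phi_i\rangle)/\sqrt2$ has $\alpha=1/2$, so $g(\rho)\le\frac12-2\epsilon$. Any scheme with excess loss at most $\epsilon$ therefore has $\alpha\ge1/4$ on every task.

### B. The amplification bound

Draw the $\phi_i$ independently from the Haar measure. Fix $i$ and write $\phi=\phi_i$. Condition on the other vectors and on all training indices and labels, and suppose that $t$ examples have index $i$.

The signs $y$ can be removed by known unitaries. Up to an isometry independent of $\phi$, these $t$ examples are then in the state

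$$
\Psi_\phi=\bigoplus_{r=0}^t\sqrt{p_r}\,\phi^{\otimes r}\in\bigoplus_{r=0}^t\operatorname{Sym}^r(\mathbb C^d),\qquad p_r=\binom trq^r(1-q)^{t-r}.
$$

Let $\mathcal E$ be the resulting channel from this space to the users. Put

$$
b_a=\frac1K\sum_lL_{lia},\qquad B_a=\mathcal E^\dagger(b_a).
$$

Since $\|O_l\|\le1$, we have $\sum_aL_{lia}^\dagger L_{lia}\preceq I$. It follows that $\|\sum_aL_{lia}L_{lia}^\dagger\|\le d$. For $l\ne l'$ the operators act on different registers, so Cauchy–Schwarz gives

$$
\Big\|\sum_aL_{lia}L_{l'ia}^\dagger\Big\|=\Big\|\sum_aL_{l'ia}^\dagger L_{lia}\Big\|\le1.
$$

By the Kadison–Schwarz inequality,

$$
\sum_aB_aB_a^\dagger\preceq\mathcal E^\dagger\Big(\sum_ab_ab_a^\dagger\Big)\preceq(1+d/K)I.\tag{S4}
$$

Let $P_r$ project onto $\operatorname{Sym}^r(\mathbb C^d)$, whose dimension is $D_r=\binom{d+r-1}r$. Define $T_r=\sum_a|a\rangle\otimes P_rB_aP_{r+1}$. Averaging over the global phase of $\phi$ leaves only adjacent sectors:

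$$
\mathbb E_\phi\sum_a\overline{\phi_a}\langle\Psi_\phi|B_a|\Psi_\phi\rangle=\sum_{r<t}\sqrt{p_rp_{r+1}}\;\mathbb E_\phi\langle\phi^{\otimes(r+1)}|T_r|\phi^{\otimes(r+1)}\rangle.\tag{S5}
$$

The Haar average of $|\phi\rangle\langle\phi|^{\otimes(r+1)}$ is $P_{r+1}/D_{r+1}$, and $D_r/D_{r+1}=(r+1)/(d+r)$. Hence (S4) gives

$$
\mathbb E_\phi\|T_r\phi^{\otimes(r+1)}\|^2=\frac{\operatorname{Tr}T_r^\dagger T_r}{D_{r+1}}\le\Big(1+\frac dK\Big)\frac{D_r}{D_{r+1}}\le\frac{2(r+1)}d.
$$

By Cauchy–Schwarz, the modulus of (S5) is at most

$$
\sqrt{2/d}\,\sum_r\sqrt{p_r}\sqrt{(r+1)p_{r+1}}\le\sqrt{2tq/d}.
$$

Since $\mathbb E\,t=N/m$, we obtain $1/4\le\mathbb E\,\alpha\le\sqrt{2qN/(md)}$. Thus $N\ge md/(2^{10}\epsilon^2)$. The bounds on $m$ and $d$ now give Theorem 2, and with it the lower bound in Theorem 1. ∎

## IV. Proof of Theorem 3

Let $L(j,k)$ be the loss of $\mathcal T_{j,k}$, and define the potential

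$$
F(j,k)=-\operatorname{Tr}\big(\rho^{\otimes k}\ln Z_{j,k}\big).
$$

Its change under one more step will bound the training loss. Its change under one more example will bound the generalization error.

**Lemma S4.** *For $j\le J$ and $k\ge b$, we have $0\le F(j,k)\le F^*$, where $F^*=\ln(1/p)+2J\eta E/(1-\eta)$.*

*Proof.* Nonnegativity follows from $Z_{j,k}\preceq I$.

Condition on the chosen subset $B$, and put $\bar M_B=b^{-1}\sum_{i\in B}M_i$. Then $\mathbb E\,G_w=(I-\eta\bar M_B)^j$, so $\mathbb E\,G_w^\dagger G_w\succeq(I-\eta\bar M_B)^{2j}$.

Let $\sigma$ be maximally mixed on the eigenspaces of $H_\rho$ with energy at most $E$. Since $p\sigma\preceq I/2^n$,

$$
Z_{j,k}\succeq p\,\mathbb E_B\operatorname{Tr}_W\big[\sigma(I-\eta\bar M_B)^{2j}\big].
$$

Operator monotonicity of the logarithm and the operator Jensen inequality give

$$
\ln Z_{j,k}\succeq\ln p+2j\,\mathbb E_B\operatorname{Tr}_W\big[\sigma\ln(I-\eta\bar M_B)\big].
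$$

Now use $\ln(1-\eta x)\ge-\eta x/(1-\eta)$ for $x\in[0,1]$, and take the expectation in $\rho^{\otimes k}$. ∎

**Lemma S5.** *Put $\lambda=\eta(2-\eta)(1-\eta)$. For $j<J$ and $k\ge b$, both differences below are nonnegative, and*

$$
\sqrt{L(j,k)}\le\sqrt{\frac{F(j+1,k+1)-F(j,k+1)}\lambda}+\sqrt{F(j,k)-F(j,k+1)}.
$$

*Proof.* Let $v$ purify $\rho^{\otimes(k+1)}$, and write $Z=Z_{j,k+1}$ and $Z'=Z_{j+1,k+1}$. For each index $i$, let $\mathbb E^{(i)}$ denote the average over schedules of length $j$ drawn from the other $k$ examples. Set

$$
Z_i=2^{-n}\mathbb E^{(i)}\operatorname{Tr}_W(G_w^\dagger G_w),\qquad Q_i=2^{-n}\mathbb E^{(i)}\operatorname{Tr}_W(G_w^\dagger M_iG_w).
$$

Then $0\preceq Q_i\preceq Z_i$.

If $i$ is uniform, the marginal law of $w$ is that of a schedule drawn from all $k+1$ examples. Hence $Z=\mathbb E_iZ_i$. By symmetry, given $w$, the index $i$ is uniform among those absent from $w$.

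Now extend a schedule drawn from all $k+1$ examples by one step. Given $w$, the new index is absent from $w$ with probability at least $1-j/b\ge1-\eta$, and it is then also uniform among the absent indices. Since $I-(I-\eta M)^2\succeq\eta(2-\eta)M$, we conclude that

$$
Z-Z'\succeq\lambda\,\mathbb E_iQ_i.\tag{S6}
$$

For positive definite $Y$, put $u=(Z+t)^{-1}v$ and $u_Y=(Y+t)^{-1}v$. Direct expansion gives

$$
\langle v,u_Y\rangle-\langle v,u\rangle=\langle u,(Z-Y)u\rangle+\langle u-u_Y,(Y+t)(u-u_Y)\rangle.\tag{S7}
$$

The integral of the left side over $t\in(0,\infty)$ is $\langle v,(\ln Z-\ln Y)v\rangle$.

Take $Y=Z'$, drop the last term of (S7), and use (S6). This gives

$$
\lambda\,\mathbb E_i\int\langle u,Q_iu\rangle\,dt\le F(j+1,k+1)-F(j,k+1).
$$

Next take $Y=Z_i$, write $u_i=u_{Z_i}$, and average over $i$. The first term on the right of (S7) averages to zero. Since $Q_i\preceq Z_i+t$,

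$$
\mathbb E_i\int\langle u-u_i,Q_i(u-u_i)\rangle\,dt\le F(j,k)-F(j,k+1).
$$

Finally, the protocol run on the other $k$ examples never touches example $i$, which therefore serves as a fresh test example. Thus

$$
L(j,k)=\mathbb E_i\int\langle u_i,Q_iu_i\rangle\,dt.
$$

The lemma is the triangle inequality for this seminorm, applied to $u_i=u+(u_i-u)$. ∎

To finish, average over $j$ and $k$ using Minkowski's inequality. The first difference in Lemma S5 telescopes in $j$, and the second telescopes in $k$. By Lemma S4, the loss $\bar L$ of the protocol satisfies

$$
\sqrt{\bar L}\le\sqrt{F^*/(J\lambda)}+\sqrt{F^*/b}.
$$

Since $2J\eta=N\eta^2$, it follows that

$$
\bar L\le f(\eta)\left(E+\frac{\ln(1/p)}{\eta^2N}\right),\qquad f(\eta)=\frac1{1-\eta}\left(\frac1{\sqrt{(1-\eta/2)(1-\eta)}}+\sqrt2\,\eta\right)^2.
$$

The power series of $f$ has nonnegative coefficients, so $f$ is convex. As $f(0)=1$ and $f(1/8)<2$, we have $f(\eta)\le1+8\eta$ on $[0,1/8]$. ∎
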